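# Truthful Crowdsourcing with Learned Capacities: The Optimal Regret is $(T/\log T)^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester divides each of $T$ jobs among workers with private costs. The share that a worker can safely take depends on his mean completion time and mean time to failure, which are learnt only by employing him. In this model, due to Bhat, Padmanabhan, Jain and Narahari, the price owed to a cheap worker depends on the capacities of the rivals he keeps out of work. We ask how much welfare must be lost on this account. We consider deterministic mechanisms that are truthful for every realization and pay a rate between the bid and the highest possible cost. For a fixed number of workers and nondegenerate parameter ranges, the optimal worst-case regret is $\Theta((T/\log T)^{2/3})$. This is strictly below the $T^{2/3}$ barrier known for truthful bandit auctions. Our mechanism moves small amounts of work between nearly tied bidders so that unobserved capacities cancel from the payments. With another choice of its parameters, it has regret $\tilde O(\sqrt T)$ unless two costs nearly coincide. We also determine the trade-off between these two guarantees and bound the payments.

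## 1 Introduction

A crowdsourcing platform finds out what a worker can handle by giving him work. When costs are private, the platform also needs to know about the workers it does not hire, because they determine the price of those it does.

Consider a stream of documents and two translators. The first can safely translate a whole document, and the second only part of one. If the first is cheaper, he should get all the work. His truthful payment is the cost of replacing him, which depends on how much the second could have done. The requester can measure this only by diverting work to the costlier translator. If she uses a cautious guess instead, the first translator may gain by underbidding so that the guess is never corrected.

The usual remedy is to explore for $m$ jobs and then freeze the estimates. Up to logarithms, this gives regret $m+T/\sqrt m$, and hence $T^{2/3}$ at best, even when the costs are far apart. We show that the requester can keep learning and remain exactly truthful, without randomization. Our contributions are as follows.

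1. ***Truthfulness with continued learning:*** We design a deterministic mechanism, NT-GREEDY (near-tie greedy), that updates its capacity estimates after every job. It is dominant strategy incentive compatible over the whole horizon and individually rational, for every realization (Theorem 1).
2. ***Optimal regret:*** Its worst-case regret is $O((T/\log T)^{2/3})$, and we prove a matching lower bound (Theorems 2 and 3).
3. ***Separated costs:*** With less exploration, its regret is $\tilde O(\sqrt T)$ away from ties and on average over costs. The trade-off between regret away from ties and worst-case regret is tight (Corollary 1).
4. ***Payments:*** We bound the distance between its payments and those of a requester who knows all capacities (Theorem 4). Bounds on payments were left open in [1].

## 2 Previous Work

The model comes from Bhat et al. [1]. For non-strategic workers they allocate greedily with pessimistic capacities, and they learn the time to failure from a fixed initial window of each task. We use both ideas. For strategic workers they add externality payments, obtaining the mechanism TD-UCB. Their incentive analysis compares bids with the estimates held fixed. We study the effect of a bid on later estimates.

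For pay-per-click auctions, Babaioff, Sharma and Slivkins [2] and Devanur and Kakade [3] prove $\Omega(T^{2/3})$ lower bounds for deterministic truthful mechanisms, for welfare and revenue respectively. Babaioff, Kleinberg and Slivkins [4] obtain square-root regret by randomly perturbing bids, a method applied to crowdsourcing by Jain et al. [5]. Those mechanisms are truthful in expectation over the perturbation and make occasional large rebates.

Kandasamy et al. [6] prove an $\Omega(T^{2/3})$ bound for learning VCG welfare and prices together. Our lower bound borrows from [3, 6] the idea that a price is an estimate of a loser's parameter. In contextual procurement, Chen, Feng and Zhao [7] obtain exact truthfulness by exploring and then committing. Their rule that keeps learning after payments are frozen is approximately truthful.

Our work differs in that allocation keeps adapting while truthfulness holds for every realization. The lower bounds above concern other models and are not contradicted, but their rate does not carry over to learned capacities.

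## 3 The Model

There are $n$ workers and $T$ jobs, with $T$ known.

1. **Job parameters.** Worker $i$ receives a fraction $x_i^t\ge0$ of job $t$, where $\sum_i x_i^t=1$. His total work is $X_i=\sum_t x_i^t$. The deadline is $D$ and the failure threshold is $\varepsilon$.

2. **Worker parameters.**
   - The completion time $J_{i,t}$ is log-normal with unknown mean $\rho_i\in[\underline\rho,\bar\rho]$. Its logarithm has a known positive variance.
   - The time to failure $W_{i,t}$ is exponential with unknown mean $\beta_i\in[\underline\beta,\bar\beta]$.
   - These variables are independent, and their array is called the *realization*. Both ranges are known and positive.
   - A task of size $x>0$ lasts $xJ_{i,t}$. The requester sees this duration, and sees $W_{i,t}$ if $W_{i,t}\le xJ_{i,t}$. She sees nothing if $x=0$.
   - The cost per job $c_i$ is private. We rescale its range to $[0,1]$. Each worker submits one bid $b_i\in[0,1]$ before the first job.

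3. **Goal.** As in [1], the deadline and failure constraints reduce to $x_i^t\le\kappa_i$, where the *capacity* is
$$\kappa_i=\frac1{\rho_i}\min\Big(D,\ \beta_i\ln\frac1{1-\varepsilon}\Big).$$
The requester wishes to minimize $\sum_i c_iX_i$ under these constraints.

Let $[\underline\kappa,\bar\kappa]$ be the range of possible capacities. We make two assumptions, the second only for lower bounds.

**(A1)** $1/n\le\underline\kappa\le1$, so an equal split is known to be safe.

**(A2)** Some pair $(\rho_0,\beta_0)$ in the parameter ranges, with $\beta_0>\underline\beta$ and $\beta_0\ln\frac1{1-\varepsilon}\le D$, has capacity $1/k$ for an integer $k$.

Assumption (A2) says that the time to failure can affect how many workers a job needs. Together with (A1) it gives $k<n$. The parameter ranges simulated in [1] satisfy both.

Throughout, $C$ and the constants in asymptotic notation depend only on $n$ and the known model parameters. We take $T$ larger than a threshold depending on the same quantities.

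## 4 The Case of Non-Strategic Workers

### 4.1 Estimates That Do Not Depend on the Allocation

We need estimates that take the same value under every bid profile at which they can be computed.

**Lemma 1.** *For $s\in(0,1]$ and $N\ge1$ there is a function $\hat\kappa_i(N,s)\in[\underline\kappa,\bar\kappa]$ of the realization that can be computed whenever worker $i$ receives at least $s$ of each of the first $N$ jobs. It satisfies*
$$\Pr\big(|\hat\kappa_i(N,s)-\kappa_i|>u\big)\le4e^{-sNu^2/C}\qquad(u>0).$$
*In particular, $\mathbb E|\hat\kappa_i(N,s)-\kappa_i|\le C/\sqrt{sN}$.*

*Proof.* A task of size at least $s$ reveals the two variables
$$\mathbf 1\{J_{i,t}\ge\underline\rho\},\qquad s^{-1}\mathbf 1\{J_{i,t}\ge\underline\rho,\ W_{i,t}\le s\underline\rho\}.$$
The first has mean $v_1$, which is positive and has a continuous positive derivative in $\rho_i$. The second has mean $v_2=v_1(1-e^{-s\underline\rho/\beta_i})/s\le C$. The derivative of $v_2/v_1$ in $\beta_i$ is bounded away from zero, uniformly in $s$.

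Hence $\kappa_i$ is a Lipschitz function of $(v_1,v_2)$, uniformly in $s$. Extend it to a Lipschitz function on $\mathbb R^2$, evaluate it at the sample means, and project onto $[\underline\kappa,\bar\kappa]$. Both variables are at most $1/s$ and have variance at most $C/s$. Bernstein's inequality gives the claim for $u\le\bar\kappa$, and larger errors are impossible. ∎

### 4.2 The Greedy Allocation

Order the workers by increasing bid, breaking ties by index. Let $P_i$ be the set of workers ahead of $i$. For a capacity vector $y\in[\underline\kappa,\infty)^n$, write $y(P)=\sum_{j\in P}y_j$ and $f_y(P)=\min(1,y(P))$. We abbreviate $P\cup\{i\}$ to $P+i$. The greedy allocation is
$$g_i(b;y)=f_y(P_i+i)-f_y(P_i)=\min\big(y_i,(1-y(P_i))^+\big).$$
It is optimal for costs $b$ and capacities $y$, and $g_i$ is nonincreasing in $b_i$. Its cost is $\int_0^1\big(1-f_y(\{j:b_j\le z\})\big)\,dz$. Both the cost and each $g_i$ are 1-Lipschitz in $y$ for the $\ell_1$ norm.

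Fix a rough estimate $a\in[\underline\kappa,\infty)^n$ and put $\eta=\underline\kappa/4$.

**Definition 1 (Active workers).** A set $P$ is *light* if $a(P)<1-\eta$, and *tight* if $|a(P)-1|\le\eta$. Worker $i$ is *active* if $P_i$ is light, and *idle* otherwise. The last active worker is *marginal*, and his bid is denoted by $\lambda$.

The active workers form a prefix of the order. Every proper subset of a light or tight set is light.

**Lemma 2.** *Suppose $\|y-a\|_1\le\eta/2$.*

*(a) Active workers have $g_i(b;y)\ge\eta/2$. Idle workers have $g_i(b;y)\le3\eta/2$.*

*(b) If $i$ changes places with the worker just behind him and the active set changes, then $g_i(b;y)$ falls by at least $\eta/2$.*

*Proof.* Part (a) follows from the formula for $g_i$ and from $y_i\ge4\eta$.

For (b), let $j$ be the other worker, let $P$ be the set ahead of both, and put $w=1-y(P)$. The active set changes only if $P$ is light and one of $P+i$, $P+j$ is not. Thus $\eta/2\le w\le\max(y_i,y_j)+3\eta/2<y_i+y_j$. The fall is
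$$\min(y_i,w)+\min(y_j,w)-w=\min(y_i,\,y_j,\,w,\,y_i+y_j-w)\ge\eta/2.\qquad∎$$

**Definition 2 (Blocks).** A *block* is a light singleton or a tight set. For a light singleton $S$, let $\mathcal F_S$ be the family of light sets containing $S$. For a tight set $S$, let $\mathcal F_S=\{S\}$. The *error* of a block is $e_S=f_y(S)-f_a(S)$.

If $\|y-a\|_1\le\eta/2$, then $f_y(P)-f_a(P)=\sum_S e_S\mathbf 1\{P\in\mathcal F_S\}$. Indeed, both sides equal $y(P)-a(P)$ for light $P$, equal $e_P$ for tight $P$, and vanish otherwise. Therefore
$$g_i(b;y)=g_i(b;a)+\sum_S e_S\big(\mathbf 1\{P_i+i\in\mathcal F_S\}-\mathbf 1\{P_i\in\mathcal F_S\}\big).\tag{1}$$

## 5 The Case of Strategic Workers: NT-GREEDY

We use the characterization of Myerson [8] and Archer and Tardos [9]. Fix the other bids and the realization. A rule giving work $X(z)$ and payment $\Pi(z)$ at bid $z$ is truthful if and only if $X$ is nonincreasing and
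$$\Pi(z)-zX(z)=\Pi(1)-X(1)+\int_z^1X(v)\,dv.\tag{2}$$

Return to the two translators. Under greedy allocation with $b_1<b_2$, the integral in (2) for one job is
$$(b_2-b_1)+(1-b_2)(1-y_2).$$
The requester knows a rough estimate $a_2$, but not the refined estimate $y_2$ that she would have obtained by employing worker 2.

If $y_2>a_2$, we give worker 1 extra work at bids just above $b_2$, with integral $(1-b_2)(y_2-a_2)$. If $y_2<a_2$, we take the corresponding amount from him at bids just below $b_2$. We make sure that worker 2 is observed at all these bids. At lower bids, $y_2$ cancels from the integral. The changes cost little, since the two bids are nearly equal wherever work is moved.

### 5.1 Allocation and Payment Scheme

The parameters are an integer $m\le T$ and a number $G\ge\ln T$ with $G^6<m$. Set
$$r=\frac G{\sqrt m},\qquad d=\frac{G^3}{\sqrt m}<1,\qquad s=G^{-4},\qquad K(u)=\frac{\mathbf 1\{u\le d\}}{(u+d/G)\ln(1+G)}\quad(u\ge0).$$
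The kernel $K$ has the equal-revenue shape familiar from auction theory. It is nonincreasing, and
$$\int_0^\infty K(u)\,du=1,\qquad uK(u)\le\frac1{\ln G}.\tag{3}$$
The integral governs the effect on payments, while $uK(u)$ governs the effect on welfare. This is the source of the logarithmic gain.

Fix $a,y\in[\underline\kappa,\infty)^n$ with $\|y-a\|_\infty\le r$. Since $r<G^{-2}$, Lemma 2 and (1) apply. A *rival prefix* of $i$ is a prefix of the order with $i$ deleted.

**Definition 3 (Hiding).** Suppose that some rival prefix of $i$ belongs to $\mathcal F_S$, so that $i\notin S$. Let $j$ be the last member of $S$, and let $Q$ be the set of rivals of $i$ ahead of $j$. Worker $i$ *hides* $S$ if $Q+i$ is not light. Let $q$ be the bid of the rival following the longest rival prefix in $\mathcal F_S$, with $q=1$ if there is no such rival.

These notions do not depend on $b_i$. The rival prefixes in $\mathcal F_S$ are consecutive and begin with $Q+j$, so $Q$ is light. This has two consequences.

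- Apart from the endpoints, $P_i\in\mathcal F_S$ exactly when $b_j<b_i<q$.
- If $i$ hides $S$ and is behind $j$, then $j$ is active. If $i$ hides $S$ and is ahead of $j$, then $i$ is active and $j$ is idle.

The allocation $x(b;a,y)$ starts from $g(b;y)$ and makes the following transfers of work. The first two are made for every pair $(i,S)$ such that $i$ hides $S$ and $b_j<q$.

- **Forward transfer.** If $e_S>0$ and $i$ is behind $j$, then $j$ gives $i$ the amount $e_S\,K\big(\frac{b_i-b_j}{q-b_j}\big)$.
- **Backward transfer.** If $e_S<0$ and $i$ is ahead of $j$, then $i$ gives up $|e_S|\,K\big(\frac{b_j-b_i}{q-b_j}\big)$. This is divided equally among the idle members of $S$.
- **Trial task.** The marginal worker gives $s$ to each idle worker whose bid is at most $\lambda+d$.

The *monitored set* is $M(b)=\{j:b_j\le\lambda+d\}$. It depends on $b$ and $a$ but not on $y$. The payment for a job is
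$$\pi_i(b;a,y)=b_i\,x_i(b;a,y)+\int_{b_i}^1x_i(z,b_{-i};a,y)\,dz.\tag{4}$$

> **Algorithm 1: NT-GREEDY**
>
> 1. Split each of the first $m$ jobs equally and pay at rate 1. Set $a_j=\hat\kappa_j(m,1/n)$.
> 2. For $t>m$, let $y_j^t$ be the projection of $\hat\kappa_j(t-1,s)-G^3/\sqrt{t-1}$ onto the interval $[\max(\underline\kappa,a_j-r),\,a_j+r]$.
> 3. Allocate job $t$ according to $x(b;a,y^t)$ and pay $\pi(b;a,y^t)$.

All coordinates of $y^t$ are defined by the realization, including those the requester cannot observe. We will show that she needs only the observed ones.

### 5.2 Properties of NT-GREEDY

Let $\Pi_i$ be the total payment to worker $i$. His utility is $U_i=\Pi_i-c_iX_i$.

**Definition 4 (Dominant strategy incentive compatibility).** A mechanism is *DSIC* if bidding $c_i$ maximizes $U_i$ for every $i$, every $b_{-i}$ and every realization.

**Definition 5 (Individual rationality and capped payments).** A mechanism is *IR* if always $\Pi_i\ge b_iX_i$. It is *capped* if always $\Pi_i\le X_i$, so that nobody is paid above the highest possible cost.

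The payments of TD-UCB are IR and capped in this sense.

**Theorem 1.** *NT-GREEDY can be run from the requester's observations. It is DSIC, IR and capped.*

We first bound the transfers. A worker hides only singletons and at most one tight set, so the errors of the blocks he hides have total absolute value at most $2\|y-a\|_1$. In each transfer, the argument of $K$ is at least the bid difference between giver and receiver. For backward transfers this holds because the receivers bid between $b_i$ and $b_j$.

Hence the total work passing between two workers whose bids differ by $u$ is at most
$$H(u)=4\|y-a\|_1K(u)+s\,\mathbf 1\{u\le d\}.\tag{5}$$
In particular, for large $T$,
$$|x_i(b;a,y)-g_i(b;y)|\le nH(0)\le\frac{4n^2}G+\frac n{G^4}\le\frac\eta4.\tag{6}$$

**Lemma 3 (Feasibility).** *We have $\sum_ix_i=1$ and $0\le x_i\le y_i$. Every monitored worker has $x_i\ge s$.*

*Proof.* The greedy shares sum to 1 by (A1), and transfers preserve the sum. Only active workers give up work. By Lemma 2(a) and (6), they keep at least $\eta/4\ge s$. Monitored idle workers receive a trial task.

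It remains to check the capacities of the receivers. An idle worker has $x_i\le7\eta/4<y_i$. Any other receiver $i$ takes part in a forward transfer, so he is behind a worker $j$ with $Q$ light and $Q+i$ not light. Moving $i$ from just ahead of $j$ to just behind $j$ changes the active set. Lemma 2(b) therefore gives $g_i\le y_i-\eta/2$, and (6) gives $x_i\le y_i$. ∎

**Lemma 4 (Monotonicity).** *Each worker's share is nonincreasing in his own bid.*

*Proof.* Let worker $w$ raise his bid from $z$ to $z'$. If the active set changes, then $g_w$ falls by at least $\eta/2$ by Lemma 2(b), and (6) proves the claim.

Suppose the active set does not change. Since $g_w$ does not increase, it suffices to show that no transfer's contribution to $x_w$ increases.

*Case 1: $w$ is the worker who hides $S$.* The status of $j$ is unchanged, so $w$ stays on the same side of $j$. Behind $j$, the argument of $K$ grows and he receives no more. Ahead of $j$, it shrinks and he gives no less.

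*Case 2: $w=j$ is the giver in a forward transfer $(i,S)$.* We may assume that the amount at $z$ is positive. Then $b_i<q$ and $P_i\in\mathcal F_S$. At $z'$, worker $w$ is still ahead of $i$, since otherwise $P_w\supseteq Q+i$ and he would be idle. So he has only moved later within $P_i$.

He is still the last member of $S$, the set $Q$ has not shrunk, and $q$ is unchanged. Thus $i$ still hides $S$. Since $\frac{b_i-z'}{q-z'}\le\frac{b_i-z}{q-z}$, he gives no less.

*Case 3: $w$ is a receiver in a backward transfer $(i,S)$.* We may assume that the amount at $z'$ is positive. Lowering his bid to $z$ moves him earlier within the longest rival prefix of $i$ in $\mathcal F_S$. That prefix, and hence $q$, is unchanged.

At $z$, worker $i$ is still active and $w$ is still idle. So the last member $j$ of $S$ is idle and behind $i$, and $i$ still hides $S$. The number of idle members of $S$ is the same. The highest bid $b_j$ in $S$ is no larger than at $z'$, so $\frac{b_j-b_i}{q-b_j}$ is no larger. Hence he receives at least as much at $z$ as at $z'$.

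*Case 4: trial tasks.* If $w$ is idle, then $\lambda$ is unchanged and he cannot gain a trial task. If he is marginal at $z$, he remains marginal and supplies at least as many trial tasks. If he is active but not marginal at $z$, he can only begin to supply them. ∎

**Lemma 5 (Cancellation).** *Both $x(b;a,y)$ and $\pi(b;a,y)$ depend on $y$ only through $(y_j)_{j\in M(b)}$.*

*Proof.* Let $x_i^S$ be the term for $S$ in (1) plus the net amount that $i$ receives in transfers belonging to $S$. It depends on $y$ only through $(y_j)_{j\in S}$. The remainder $x_i-\sum_Sx_i^S$ does not depend on $y$. It is therefore enough to prove that, whenever $S\not\subseteq M(b)$,
$$x_i^S(b)=0\qquad\text{and}\qquad\int_{b_i}^1x_i^S(z,b_{-i})\,dz=0.\tag{7}$$

Call $S$ *exposed* if some $P\in\mathcal F_S$ is either

1. a prefix of the order, or
2. a rival prefix of a worker $h$ with $\max_{j\in S}b_j\le b_h+d$.

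If some $x_i^S$ is nonzero, then $S$ is exposed: a nonzero term in (1) gives the first alternative, and a nonzero transfer gives the second.

An exposed block is contained in $M(b)$. To see this, take $j\in S$. Under the first alternative, or under the second with $j$ ahead of $h$, we have $P_j\subsetneq P$, so $j$ is active. If instead $j$ is behind $h$, then $P_h\subsetneq P$. Thus $h$ is active and $b_j\le b_h+d\le\lambda+d$. This proves the first identity in (7). For the second we distinguish two cases.

*Case 1: $i\in S$.* Exposure is preserved when a member of $S$ lowers his bid. Since $S$ is not exposed at $b$, it is not exposed at $(z,b_{-i})$ for any $z\ge b_i$. The integrand vanishes.

*Case 2: $i\notin S$.* Here $P_i+i\in\mathcal F_S$ implies $P_i\in\mathcal F_S$. So the integrand vanishes unless some rival prefix of $i$ lies in $\mathcal F_S$. Suppose one does, and take $j,Q,q$ from Definition 3.

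Since $S\not\subseteq M(b)$, we have $b_j>\lambda+d$, and $j$ is idle at $b$. As $Q$ is light, $i$ must be ahead of $j$ and $Q+i$ is not light. Thus $i$ hides $S$ and is active, which gives $b_i\le\lambda<b_j-d$.

At no bid of $i$ does $P_i+i$ belong to $\mathcal F_S$. For a singleton $S$ it would be a light superset of $Q+i$, and for a tight $S$ it would force $i\in S$. The term from (1) therefore integrates to $-e_S(q-b_j)$.

The transfer $(i,S)$ is supported on bids in $[b_j-d,q]\subseteq[b_i,1]$. By (3), it integrates to $e_S(q-b_j)$ for either sign of $e_S$. Worker $i$ takes part in no other transfer belonging to $S$, so the two integrals cancel. ∎

*Proof of Theorem 1.* The set $M(b)$ is fixed after job $m$. By induction on $t$, using $s\le1/n$ and Lemma 3, its members receive at least $s$ of every job. Their estimates are therefore available. By Lemma 5, the requester can evaluate step 3 by substituting $a_j$ for every other $y_j^t$.

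Now fix the realization. The vectors $a$ and $y^t$ do not depend on the bids. By Lemma 4, (2) and (4), truthful bidding maximizes a worker's utility from each job $t>m$. The first $m$ jobs ignore the bids. Summing over jobs proves DSIC.

Finally, monotonicity places the integral in (4) between $0$ and $(1-b_i)x_i$. So the mechanism is IR and capped, job by job. ∎

## 6 Regret Analysis

**Definition 6 (Admissibility).** A mechanism is *safe* if, for all means and bids, with probability at least $1-1/T$ it has $x_i^t\le\kappa_i$ for all $i$ and $t$. It is *admissible* if it is deterministic, safe, DSIC, IR and capped.

**Definition 7 (Regret).** Under truthful bids $c$, the realized regret is
$$Z=\sum_ic_i\big(X_i-Tg_i(c;\kappa)\big).$$
Let $R(c)$ be the supremum of $\mathbb EZ$ over the unknown means, and let $R_{\max}=\sup_cR(c)$.

**Definition 8 (Separation).** A cost profile is *$d$-separated* if any two costs differ by more than $d$.

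We also write
$$U_i^*=T\int_{c_i}^1g_i(z,c_{-i};\kappa)\,dz$$
for the utility of worker $i$ under externality payments with known capacities.

**Theorem 2.** *NT-GREEDY is admissible, and*
$$R(c)\le C\Big(m+G^3\sqrt T+\frac T{\sqrt m\,\ln G}\Big).$$
*The last term can be omitted if $c$ is $d$-separated.*

*Proof.* Let $\mathcal E$ be the event that, for all $j$ and all $m\le N<T$,
$$|a_j-\kappa_j|\le r\qquad\text{and}\qquad|\hat\kappa_j(N,s)-\kappa_j|\le G^3/\sqrt N.$$
By Lemma 1, its complement has probability at most $8nTe^{-G^2/C}\le1/T$.

On $\mathcal E$, the interval in step 2 contains $\kappa_j$. Hence
$$\kappa_j-\frac{2G^3}{\sqrt{t-1}}\le y_j^t\le\kappa_j.$$
Safety follows from Lemma 3. Summing over $t$, and using $\mathbb E\|a-\kappa\|_1\le C/\sqrt m$, we also obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t>m}\|y^t-\kappa\|_1\Big]\le CG^3\sqrt T,\qquad
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t>m}\|y^t-a\|_1\Big]\le C\Big(G^3\sqrt T+\frac T{\sqrt m}\Big).\tag{8}$$

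The first $m$ jobs and the complement of $\mathcal E$ contribute at most $m+1$ to the regret. For a later job, using $y^t$ in place of $\kappa$ in the greedy allocation costs at most $\|y^t-\kappa\|_1$. By (3) and (5), the transfers cost at most
$$n^2\sup_u uH(u)\le\frac{4n^2\|y^t-a\|_1}{\ln G}+\frac{n^2}{G\sqrt m}.$$
Summing and applying (8) proves the bound. If $c$ is $d$-separated, (5) shows that there are no transfers. ∎

For the converse, let $c^\circ$ be the evenly spaced profile $c_j^\circ=j/(n+1)$.

**Theorem 3.** *Under (A2), every admissible mechanism satisfies*
$$\big(R(c^\circ)+2\big)\big(R_{\max}+2\big)^2\ge\frac{T^2}{C\ln^2T}.$$

*Proof.* We show that small regret makes a worker's utility an accurate estimate of a rival's capacity, although that rival is rarely observed.

*Step 1: regret controls utility.* Consider distinct costs, and let $\mu$ be the cost of the last worker with a positive optimal share. When all capacities are respected,
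$$Z=\sum_j(c_j-\mu)\big(X_j-Tg_j(c;\kappa)\big)=\sum_j|c_j-\mu|\,\big|X_j-Tg_j(c;\kappa)\big|.\tag{9}$$
The first equality holds because total work is $T$. The second holds because the optimum fills the workers cheaper than $\mu$ and gives nothing to the costlier ones. Since $|Z|\le T$, the expectation of $Z$ restricted to this safe event is at most $R(c)+1$. In particular, $R(c)+2\ge1$.

Let worker $i$ have cost $z$, at distance $\delta(z)>0$ from the nearest rival cost. On the safe event, (9) gives $Z\ge\delta(z)|X_i-Tg_i|$. If $\mu\ne z$, this follows from the term for $i$. If $\mu=z$, it follows from the other terms, because the deviations $X_j-Tg_j$ sum to zero. Consequently,
$$\mathbb E\big|X_i(z,c_{-i})-Tg_i(z,c_{-i};\kappa)\big|\le\min\Big(T,\frac{R_{\max}+2}{\delta(z)}\Big).$$

IR and the cap force $\Pi_i=X_i$ at bid 1. Hence (2) gives $U_i=\int_{c_i}^1X_i(z,c_{-i})\,dz$ for every realization. Integrating on both sides of each rival cost,
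$$\mathbb E|U_i-U_i^*|\le2n\int_0^1\min\Big(T,\frac{R_{\max}+2}u\Big)du\le4n(R_{\max}+2)\ln T.\tag{10}$$

*Step 2: two instances.* Take costs $c^\circ$. Give every worker the means $(\rho_0,\beta_0)$ from (A2), except that worker $k+1$ has mean time to failure either $\beta'=\underline\beta$ or $\beta''=\underline\beta+\Delta$. Here $0<\Delta<\beta_0-\underline\beta$ will be chosen below. His capacity $\theta$ is less than $1/k$ in both instances, and its two values differ by a constant multiple of $\Delta$.

The optimum employs workers $1,\dots,k$ only. As worker $k$ raises his bid, his greedy share is $1/k$ on an interval of length $1/(n+1)$. It is $1/k-\theta$ on the next interval of that length, and zero afterwards. Thus
$$U_k^*=\frac T{n+1}\Big(\frac2k-\theta\Big),$$
and the two values of $U_k^*$ differ by at least $T\Delta/C$.

*Step 3: the instances are hard to distinguish.* By (9), $\mathbb EX_{k+1}\le(n+1)(R(c^\circ)+2)$ in both instances. For a task of duration $\tau$, the Kullback–Leibler divergence between the two censored failure times is
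$$\big(1-e^{-\tau/\beta'}\big)\Big(\ln\frac{\beta''}{\beta'}+\frac{\beta'}{\beta''}-1\Big)\le C\tau\Delta^2.$$
A task of size $x$ has expected duration $\rho_0x$, and all other observations have the same conditional laws. By the chain rule, the divergence between the full histories is at most $C\Delta^2(R(c^\circ)+2)$.

Take $\Delta$ to be a small constant times $(R(c^\circ)+2)^{-1/2}$. Pinsker's inequality then bounds the total variation distance by $1/2$.

The utility $U_k$ is the same function of the history in both instances. The sum of its two expected errors is therefore at least half the difference between the two values of $U_k^*$. In one of the instances,
$$\mathbb E|U_k-U_k^*|\ge\frac T{C\sqrt{R(c^\circ)+2}}.\tag{11}$$
Combining (10) and (11) proves the theorem. ∎

**Corollary 1.** *Assume (A1) and (A2).*

*(a) The optimal value of $R_{\max}$ among admissible mechanisms is $\Theta\big((T/\ln T)^{2/3}\big)$.*

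*(b) Fix $0<\gamma<1/6$ and let $T^{1/2+\gamma}\le m\le(T/\ln T)^{2/3}$. Among admissible mechanisms with $R(c^\circ)=O(m)$, the optimal value of $R_{\max}$ is $\Theta\big(T/(\sqrt m\ln T)\big)$, with constants that may depend on $\gamma$.*

*(c) A single admissible mechanism has $R(c)=O(\sqrt T\ln^3T)$ for every $(T^{-1/4}\ln^3T)$-separated profile. The same order holds on average when the costs are independent with fixed bounded densities.*

*Proof.* The lower bounds follow from Theorem 3, using $R(c^\circ)\le R_{\max}$ for (a). The upper bounds follow from Theorem 2.

For (a), take $m=\lceil(T/\ln T)^{2/3}\rceil$ and $G=T^{1/20}$.

For (b), take $G=T^{\gamma/3}$. Then $G^3\sqrt T\le m$ and $d\to0$, so $c^\circ$ is $d$-separated.

For (c), take $m=\lceil\sqrt T\rceil$ and $G=\ln T$. Random costs fail to be $d$-separated with probability $O(d)$, and $dT/\sqrt m=O(\sqrt T\ln^3T)$. ∎

**Remark 1 (Scope of the lower bound).** The proof of Theorem 3 also covers randomized mechanisms that are DSIC, IR and capped for every outcome of their coins. With known costs, in contrast, the transfers can be dropped, and the proof of Theorem 2 gives regret $\tilde O(\sqrt T)$ at every profile. So the single-job incentive argument for TD-UCB cannot extend to the whole horizon for any safe, IR and capped mechanism that retains this worst-case rate.

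**Theorem 4.** *Under truthful bidding in NT-GREEDY, both $\mathbb E|U_i-U_i^*|$ and the expected absolute difference between the total payment and its known-capacity value are at most*
$$C\Big(m+G^3\sqrt T+\frac T{\sqrt m}\Big).$$

*Proof.* By (3), (4) and (5), the utility of worker $i$ from job $t>m$ differs from $U_i^*/T$ by at most
$$\|y^t-\kappa\|_1+2n\int_0^\infty H(u)\,du=\|y^t-\kappa\|_1+8n\|y^t-a\|_1+\frac{2n}{G\sqrt m}.$$
Sum over $t$ using (8). The first $m$ jobs and the complement of $\mathcal E$ add at most $m+1$.

The difference in total payment is $Z+\sum_i(U_i-U_i^*)$. Since $Z\ge0$ on the safe event, $\mathbb E|Z|\le R(c)+2$, and Theorem 2 completes the proof. ∎

With the parameters of Corollary 1(a) or (b), this bound is $O(T/\sqrt m)$. By (11), no admissible mechanism with $R(c^\circ)=O(m)$ has utility errors of smaller order.

## 7 Future Work

a) Our bounds are tight in $T$ for fixed $n$. The optimal dependence on $n$ is open, and we have not tried to optimize the horizon at which the construction becomes valid.

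b) With exponential failure times, the information in a small task is proportional to its size. Other hazard rates may lead to other exponents.

c) Each worker bids once. If costs change between jobs, a rival hidden today may be needed tomorrow, and Lemma 5 no longer suffices.

## References

[1] S. Bhat, D. Padmanabhan, S. Jain and Y. Narahari. A truthful mechanism with biparameter learning for online crowdsourcing. arXiv:1602.04032, 2016.

[2] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

[3] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. *ACM Conference on Electronic Commerce*, 2009.

[4] M. Babaioff, R. D. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[5] S. Jain, S. Gujar, S. Bhat, O. Zoeter and Y. Narahari. An incentive compatible multi-armed-bandit crowdsourcing mechanism with quality assurance. arXiv:1406.7157, 2014.

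[6] K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *Journal of Machine Learning Research*, 24, 2023.

[7] Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[8] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[9] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. *IEEE Symposium on Foundations of Computer Science*, 2001.
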